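# Forgetting Rewards but Not Arms: The Exact Regret of Adaptive Discretization in Non-stationary Continuum-armed Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online hyperparameter optimization can be cast as a continuum-armed bandit problem whose reward function changes over time. The AD²ME method of Lu et al. (WSDM 2022) refines its discretization adaptively and forgets old rewards, but it never removes an arm. We ask what the leftover arms cost, and determine the worst-case dynamic regret of AD²ME up to logarithmic factors for every window, both weight configurations and every dimension. With $\Gamma$ stationary epochs in $T$ rounds and the published tuning, the regret is $\min\{\Gamma^{5/12}T^{3/4},\Gamma^{3/16}T^{13/16}\}$. The published bound $\Gamma^{1/4}T^{3/4}$ is therefore false, and no other tuning restores it. When two hyperparameters are tuned jointly, $\sqrt T$ changes force nearly linear regret. We then give a deterministic method that also forgets arms. Its regret on every interval is bounded in terms of the current reward function alone, whatever happened before. A lower bound shows that its trade-off between stationary regret and recovery from a change is optimal up to logarithmic factors.

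**KEYWORDS:** continuum-armed bandits, adaptive discretization, forgetting, interval regret

## 1 INTRODUCTION

The best hyperparameter of a deployed retrieval system moves as users and items change. Lu et al. [12] model its tuning as a non-stationary continuum-armed bandit problem and propose two methods. SD²ME applies a sliding-window or discounted mean estimator to a fixed grid. AD²ME applies the same estimator to a set of active arms, which it enlarges wherever more resolution seems necessary. They state a dynamic regret bound of order $\Gamma^{1/4}T^{3/4}$ for both, and AD²ME performs better in their experiments.

Nevertheless, the two components of AD²ME treat the past differently. A reward loses its influence after about one window, whereas an arm activated because of that reward stays forever. Its confidence width grows again as its rewards expire, so it has to be explored again and again. This raises two questions. How much does AD²ME pay for the arms left behind by earlier reward functions? Can an adaptive discretization avoid paying for its past at all?

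In this paper, we answer both. For one hyperparameter and a window of length $\lambda$, the active set can grow to about $\min\{(\Gamma\lambda)^{1/3},\lambda^{1/2}\}$ arms and no further, whereas the fixed grid has $\lambda^{1/3}$. The surplus causes a polynomial loss that persists after the changes stop. Adaptive discretization is thus worse than static discretization in the worst case, even with noiseless concave rewards. Our second result is a method in which an arm stays active only while all coarser scales support it. If it spends about $\rho$ regret per round on monitoring, a change costs it about $1/\rho$ for each arm that the *new* reward function requires. We show that this price is necessary.

## 2 RELATED WORK

For stationary Lipschitz rewards on $[0,1]$, the optimal regret is $T^{2/3}$ up to logarithms [10]. The zooming algorithm [11], whose activation rule AD²ME uses, improves on this when few arms are nearly optimal, as do tree-based methods [4, 6]. Podimata and Slivkins [16] extend zooming to adversarial rewards and static regret.

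Sliding-window and discounted confidence bounds were analyzed for finitely many arms by Garivier and Moulines [7]. Mendelson and Tadmor [14] derive lower bounds for sliding-window UCB from the inertia of old observations. Our proof of the term $\Gamma\lambda$ below uses the same effect. The other term comes from the growth of the arm set, which has no counterpart with a fixed set of arms and, to our knowledge, has not been studied.

For changing Lipschitz rewards, Kang et al. [9] restart a zooming method periodically and obtain the exponent $(z+2)/(z+3)$ for zooming dimension $z$. Nguyen et al. [15] attain the minimax rate $\Gamma^{1/3}T^{2/3}$ in expectation, without knowing $\Gamma$ and counting only significant shifts. Akhtar et al. [1] analyze that method under smooth drift. The bounds in [1, 15] concern the whole horizon and do not improve when few arms are nearly optimal. For individual intervals of length $\ell$, the usual analysis of Exp3.S [2] on a grid of spacing $\rho$ gives $\tilde O(\rho\ell+\rho^{-2})$, and Daniely et al. [5] show that bandit regret cannot be optimal on all intervals at once. Our method gives $\tilde O(\rho\ell+\sqrt{\ell/\rho})$ at worst, and less on easier functions. Unlike the method of [15], it has a parameter to tune.

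## 3 PRELIMINARY

The arm set is $\mathcal X=[0,1]^d$ with the maximum norm. Lu et al. treat $d=1$, and larger $d$ corresponds to tuning several hyperparameters jointly. In round $t\in[T]$, the learner pulls $I_t\in\mathcal X$ and receives a reward $r_t$ with mean $\mu_t(I_t)$. The gap of an arm is $\Delta_t(a)=\max\mu_t-\mu_t(a)$. For an interval $\mathcal I$ of rounds, define
$$\mathrm{DR}(\mathcal I)=\sum_{t\in\mathcal I}\Delta_t(I_t),\qquad \mathrm{DR}(T)=\mathrm{DR}([1,T]).$$
The environment is fixed in advance and satisfies the assumptions of [12].

- Rewards lie in $[0,1]$ and are drawn independently given the pulled arms.
- Each $\mu_t$ is 1-Lipschitz.
- The horizon splits into at most $\Gamma$ intervals, called epochs, on which the reward distributions are constant.

Fix $\delta\in(0,1)$ and let $L=\lceil2\log(100T/\delta)\rceil$. Constants depend only on $d$, and $T$ exceeds such a constant. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$.

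## 4 METHOD

We first characterize the method that forgets only rewards, and then present one that forgets arms as well.

### 4.1 Forgetting Rewards

In round $t$, AD²ME gives round $s<t$ the weight $w_t(s)=\mathbb 1[s\ge t-\lambda]$ (hard-drop, with $\lambda\le T$) or $w_t(s)=\gamma^{t-s-1}$ (soft-drop). For soft-drop, we define the window as $\lambda=\min\{T,\lceil1/(1-\gamma)\rceil\}$. With $u_t=\log(2t^{1.5}/\delta^{0.5})$, let
$$n_t(a)=\sum_{s<t}w_t(s)\mathbb 1[I_s=a],\qquad \hat\mu_t(a)=\frac{\sum_{s<t}w_t(s)\mathbb 1[I_s=a]r_s}{n_t(a)},\qquad \xi_t(a)=\sqrt{\frac{u_t}{n_t(a)}}.$$
If $n_t(a)=0$, both the width $\xi_t(a)$ and the index $\hat\mu_t(a)+2\xi_t(a)$ are infinite.

**Algorithm 1** AD²ME [12]

Start with an empty active set. In each round $t$:

1. If the closed balls of radius $\xi_t(a)$ around the active arms $a$ do not cover $\mathcal X$, activate any uncovered point. Call the resulting active set $\mathcal A_t$.
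2. Pull any arm of $\mathcal A_t$ with the largest index.

**Theorem 4.1.** *Let $2\le\Gamma\le T$. For either weight configuration and any window $\lambda$, define*
$$K(\Gamma)=\min\{(\Gamma\lambda)^{d/(d+2)},\lambda^{d/2}\},\qquad R=\min\Big\{T,\ \Gamma\lambda+T\sqrt{K(\Gamma)/\lambda}\Big\}.$$

*(a) In every environment, AD²ME satisfies $\mathbb E[\mathrm{DR}(T)]=\tilde O(R)$.*

*(b) There is an environment with deterministic rewards and concave mean functions in which every execution of AD²ME has $\mathrm{DR}(T)=\tilde\Omega(R)$.*

Part (b) holds however new arms are chosen and ties are broken.

**Corollary 4.1.** *Let $2\le\Gamma\le T/3$. Up to logarithmic factors, the worst-case regret of AD²ME is as follows.*

| Setting | Regret |
|---|---|
| $d=1$, tuning of [12] | $\min\{\Gamma^{5/12}T^{3/4},\ \Gamma^{3/16}T^{13/16}\}$ |
| $d=1$, best window | $\min\{\Gamma^{3/8}T^{3/4},\ \Gamma^{1/5}T^{4/5}\}$ |
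| $d\ge2$, best window | $\min\{T,\ (\sqrt\Gamma\,T)^{(d+2)/(d+3)}\}$ |

*In particular, if $d\ge2$ and $\Gamma\ge T^{2/(d+2)}$, the regret is $\tilde\Omega(T)$ for every window.*

*Proof.* Both tunings in [12] have $\lambda=\Theta((T/\Gamma)^{3/4})$, which gives the first row. For the other rows, balance $\Gamma\lambda$ against each branch of $T\sqrt{K(\Gamma)/\lambda}$. The first branch gives $\lambda=T^{(d+2)/(d+3)}\Gamma^{-(d+4)/(2d+6)}$. The second gives $\lambda=(T/\Gamma)^{4/5}$ when $d=1$, and is at least $T$ when $d\ge2$. □

**Remark 4.1.** For $\Gamma=T^c$ with any $0<c<1$, the first row contradicts Theorem 4.2 of [12]. At $\Gamma=T^{3/11}$, for example, the stated bound is $T^{9/11}$ and the true regret is $\tilde\Theta(T^{19/22})$. The failing step is in Section 5.2 of [12], where the regret in one window is bounded by $\tilde O(\lambda^{2/3})$. Such a bound holds for stationary zooming because arms with gap $\Delta$ are $\Omega(\Delta)$ apart. After a change, the distances between active arms reflect the old gaps.

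### 4.2 Forgetting Arms

Let $\rho=2^{-J}\in[1/T,1/2]$ and $h_j=2^{-j}$. *Level $j$* consists of the closed dyadic cubes of side $h_j$, in a fixed order, for $0\le j\le J$. Pulling a cube means pulling its center. Each level $j<J$ stores a set $S_j$ of its cubes. A cube is *active* if each of its proper ancestors belongs to the stored set of its level. The root is therefore always active, and removing a cube from $S_j$ deactivates everything below it.

Each level repeatedly passes through its active cubes and rebuilds $S_j$ from the rewards of the latest pass. Level $j$ receives a fraction of about $\rho/h_j$ of the rounds, so that every level spends about $\rho$ regret per round. Elimination on dyadic cubes is standard [6], and monitoring at several scales appears in [3, 13, 15]. Here the levels run continuously, with no change detector and no restart.

**Algorithm 2** Adaptive Discretization with Dynamic Arm Set (AD²AS)

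Start with every $S_j$ empty and a pointer at the first cube of each level. Round $t$ is a *turn* of level $j=\max\{0,J-\nu\}$, where $2^\nu$ is the largest power of two dividing $t$. In this round:

1. If $j=J$, pull a deepest active cube.
2. If $j<J$ and some active level-$j$ cube lies at or after the pointer, move the pointer to the first such cube and pull it. Once it has received $L4^j$ pulls from this step in the current pass, record their average and move the pointer past it.
3. Otherwise, pull a deepest active cube and end the pass. Replace $S_j$ by the set of recorded cubes whose average is within $5h_j$ of the largest recorded average. Erase this level's records and reset its pointer.

For a 1-Lipschitz function $f$, let $N_f(j)$ be the number of level-$j$ cubes on which $f\ge\max f-20h_j$ everywhere. This is the usual count of near-optimal cells [4], and $1\le N_f(j)\le h_j^{-d}$.

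**Theorem 4.2.** *With probability at least $1-\delta$, the following holds for AD²AS simultaneously for all intervals $\mathcal I$, all $0\le k\le J$ and all 1-Lipschitz $f$. If $\|\mu_t-f\|_\infty\le h_k$ throughout $\mathcal I$, then*
$$\mathrm{DR}(\mathcal I)=O\Big(|\mathcal I|(h_k+J\rho)+\frac L\rho\sum_{j<k}N_f(j)\Big).\tag{1}$$

**Remark 4.2.** Nothing before $\mathcal I$ enters (1). Suppose the mean function of every epoch has $N_f(j)=O(h_j^{-z})$, which always holds with $z=d$. Optimizing $k$ shows that the regret on every stationary interval of length $\ell$ is
$$\tilde O\big(\rho\ell+\ell^{z/(z+1)}\rho^{-1/(z+1)}\big).\tag{2}$$
Summing over epochs with $\rho=\Theta((\Gamma/T)^{1/(z+2)})$ gives $\mathrm{DR}(T)=\tilde O(\Gamma^{1/(z+2)}T^{(z+1)/(z+2)})$. This is the minimax rate of [15] when $z=d=1$, and it is smaller when $z<1$. For $d=2$ and $\Gamma=\sqrt T$, where AD²ME has nearly linear regret, it is $\tilde O(T^{7/8})$.

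The next theorem shows that the price $N_f(j)/\rho$ in (1) cannot be avoided near $f$.

**Theorem 4.3.** *There are constants $c,C>0$ with the following property. Let $f:\mathcal X\to[1/4,1/2]$ be $\frac12$-Lipschitz, let $N_f(j)\ge C$, and let $1\le\ell\le\min\{T,cN_f(j)/(\rho h_j)\}$. Suppose a learner has expected regret at most $\rho T$ in every stationary environment. Then some environment with at most one change and $\|\mu_t-f\|_\infty\le80h_j$ for all $t$ has a stationary interval $\mathcal I$ of length $\ell$ with*
$$\mathbb E[\mathrm{DR}(\mathcal I)]\ge5h_j\ell.$$

**Remark 4.3.** Taking $f$ constant and $h_j=\Theta((\rho\ell)^{-1/(d+1)})$ gives the lower bound $\Omega(\ell^{d/(d+1)}\rho^{-1/(d+1)})$ for $1/\rho\le\ell\le T$. If $T\ge\rho^{-(d+2)}$ and $\delta=1/T$, AD²AS has expected stationary regret $\tilde O(\rho T)$. It then meets this lower bound, up to logarithms, for all $1/\rho\le\ell\le\rho^{-(d+2)}$ at once. On longer intervals, (2) is already at the stationary rate $\tilde O(\rho\ell)$.

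## 5 ANALYSIS

### 5.1 Proof of Theorem 4.1(a)

For $\lambda\le2$ we have $R=\Theta(T)$, so assume $\lambda\ge3$ and put $\tau=L\lambda$. Note that $1\le u_t\le L$ for $t\ge2$. Both weight configurations have the following properties.

- **(W1)** $w_t(s)\in[0,1]$ is non-increasing in $t$, and $\sum_sw_t(s)\le\lambda$.
- **(W2)** $w_t(s)\ge1/4$ for $t-\lambda\le s<t$.
- **(W3)** $\sum_{s<t-\tau}w_t(s)\le10^{-4}$.

For soft-drop, (W2) follows from $\gamma\ge1-1/(\lambda-1)$, and the sum in (W3) is empty or at most $\lambda e^{-L}$.

A *block* is a set of at most $\lambda$ consecutive rounds. By (W2), an arm has $n_t\ge(i-1)/4$ at its $i$-th pull in a block. Hence, for every arm $a$ and $v>0$,
$$\#\{t\text{ in a block}:I_t=a,\ \xi_t(a)\ge v\}\le1+4L/v^2.\tag{3}$$

Call round $t$ *mature* if the rounds from $\max\{1,t-\tau\}$ to $t$ lie in one epoch. Call it *noisy* if some active arm $a$ satisfies
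$$\Big|\sum_{s<t}w_t(s)\mathbb 1[I_s=a](r_s-\mu_s(a))\Big|>0.99\sqrt{u_tn_t(a)}.$$
A round is *valid* if it is mature and not noisy.

**Lemma 1.** *The number $F$ of noisy rounds satisfies $\mathbb E[F]=O(1)$.*

The proof is in the appendix. In a mature round, (W3) shows that earlier epochs bias $\hat\mu_t(a)$ by at most $\min\{1,10^{-4}/n_t(a)\}\le0.01\xi_t(a)$. Thus $|\hat\mu_t(a)-\mu_t(a)|\le\xi_t(a)$ in a valid round. Comparing the index of any active arm $a$ with that of $I_t$ gives
$$\Delta_t(I_t)+\xi_t(a)\le\Delta_t(a)+3\xi_t(I_t).\tag{4}$$
If some width is infinite, then so is $\xi_t(I_t)$, and (4) is trivial. After Step 1 the balls cover $\mathcal X$, and an arm whose ball contains an optimum has $\Delta_t(a)\le\xi_t(a)$. So in a valid round,
$$\Delta_t(I_t)\le3\xi_t(I_t).\tag{5}$$

We now count the active arms.

**Lemma 2.** *Distinct active arms are more than $\lambda^{-1/2}$ apart, and $|\mathcal A_T|\le C_1L\,K(\Gamma+F)$ for a constant $C_1\ge1$.*

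*Proof.* Consider an arm other than the first, activated in round $t$. Its *parent* $p$ is a nearest earlier arm, and its *spacing* is its distance to $p$. The arm was uncovered, so its spacing exceeds $\xi_t(p)\ge\lambda^{-1/2}$. This proves the separation, using only (W1), and gives $|\mathcal A_T|=O(\lambda^{d/2})$.

For dyadic $\sigma\le1/2$, let *class $\sigma$* contain the arms with spacing in $(\sigma/2,\sigma]$. These arms are more than $\sigma/2$ apart, so each parent has at most $5^d$ children in the class. When such a child is activated, its parent has
$$n_t(p)>u_t/\sigma^2\ge\sigma^{-2}.\tag{6}$$
It remains to count these parents. Call round $t$ *calm* if all rounds from $\max\{1,t-\tau\}$ to $t$ are valid.

The rounds that are not calm can be covered by $O((\Gamma+F)L)$ blocks. Within a block, $n_t(p)$ is at most its initial value plus the number of pulls of $p$ in the block. These upper bounds sum over $p$ to at most $2\lambda$. By (6), each block contributes at most $2\lambda\sigma^2$ parents.

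Next consider the activations in calm rounds of one epoch. By (6) and (W3), the last pull of the parent $p$ before $t$ occurs in a round $t'\ge t-\tau$. This round is valid and lies in the same epoch. Since $n_{t'}(p)\ge n_t(p)-1\ge n_t(p)/2$, we have $\xi_{t'}(p)\le2\sigma$. By (5), the gap of $p$ in this epoch is at most $6\sigma$.

Let $t''$ be the latest of these rounds $t'$. All the parents under consideration are active in round $t''$, and (4) bounds each of their widths by $12\sigma$. Each therefore has weight at least $1/(144\sigma^2)$ in that one round. By (W1), there are at most $144\lambda\sigma^2$ of them, however long the epoch is.

Class $\sigma$ thus has $O((\Gamma+F)L\lambda\sigma^2)$ arms. For any dyadic $\sigma_0\le1/2$, only $O(\sigma_0^{-d})$ arms have spacing above $\sigma_0$. Summing over the remaining classes gives
$$|\mathcal A_T|=O\big(\sigma_0^{-d}+(\Gamma+F)L\lambda\sigma_0^2\big).$$
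Choose $\sigma_0=\Theta(((\Gamma+F)\lambda)^{-1/(d+2)})$. □

We can now prove part (a). At most $\Gamma\tau+F$ rounds are invalid. If an arm is pulled $k\ge1$ times in a block, (5) and (W2) bound the regret of its valid pulls by
$$1+\sum_{i=2}^k3\sqrt{4L/(i-1)}\le13\sqrt{Lk}.$$
Applying Cauchy–Schwarz over the arms and summing over at most $2T/\lambda$ blocks gives
$$\mathrm{DR}(T)\le\Gamma\tau+F+26T\sqrt{L|\mathcal A_T|/\lambda}.\tag{7}$$
The claim follows from Lemmas 1 and 2, Jensen's inequality and $\mathrm{DR}(T)\le T$. □

### 5.2 Proof of Theorem 4.1(b)

All rewards in this subsection are deterministic, so $F=0$ and every mature round is valid.

**Small windows.** Suppose $1\le\lambda\le L^{8d}$. Choose points $p,q$ at distance $\lambda^{-1/2}/2$. Use the mean function $1-\|x-p\|$ in the first half of the horizon and $1-\|x-q\|$ in the second. By the separation in Lemma 2, one of $p,q$ never has an active arm within distance $\lambda^{-1/2}/8$. The regret is at least $\lfloor T/2\rfloor/(8\sqrt\lambda)=\tilde\Omega(T)$.

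**A reduction.** Now let $\lambda>L^{8d}$, so that $K(2)\le\lambda/L^4$. Let $G$ be the largest integer in $[2,\Gamma]$ with $K(G)\le\lambda/L^4$. If $G<\Gamma$, then $K(G)\ge K(G+1)/2>\lambda/(2L^4)$, and the claimed bound for $G$ epochs is already $\tilde\Omega(T)$. We may therefore assume $K:=K(\Gamma)\le\lambda/L^4$. Lemma 2 then gives
$$|\mathcal A_T|\le\bar K:=C_1LK\le\lambda/L^2.$$
Together with (3), this shows that
$$\text{a block contains only }O(\lambda/L)\text{ rounds with }\xi_t(I_t)\ge1/24.\tag{8}$$
We construct one environment for each term of $R$.

**The cost of old rewards.** Let $f(x)=1-x_1/2$, $g(x)=x_1/2$ and $\ell=\min\{2\tau,\lfloor T/2\rfloor\}$. A cycle consists of $\ell$ rounds of $f$ followed by $\ell$ rounds of $g$. Run $\min\{\lfloor\Gamma/2\rfloor,\lfloor T/(2\ell)\rfloor\}$ cycles, and keep $g$ afterwards.

The last $\lfloor\lambda/2\rfloor$ rounds of each $f$-epoch are mature, because either $\ell=2\tau$ or there is only one cycle. Call an arm *left* if $x_1\le1/4$. The other arms have gap above $1/8$ under $f$. By (5) and (8), left arms receive at least $\lambda/3$ of these pulls.

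Consider the first $\lfloor\lambda/100\rfloor$ rounds of the following $g$-epoch. The rewards of left arms from the preceding $f$-epoch are at least $7/8$, and their total weight is at least $\lambda/12$ by (W2). All other rewards of left arms have total weight at most $\lambda/100+10^{-4}\le\lambda/96$. Hence some left arm has estimate at least $\frac78\cdot\frac89>\frac34$.

An arm with $x_1\ge3/4$ never yields more than $5/8$, so it can be pulled in these rounds only if its width is at least $1/16$. By (8), there are $O(\lambda/L)$ such pulls. Every other pull has gap at least $1/8$ under $g$. Each cycle therefore costs $\Omega(\lambda)$, and
$$\mathrm{DR}(T)=\Omega(\min\{\Gamma\lambda,T/L\}).\tag{9}$$
If $\Gamma\tau>T/16$, then (9) is $\tilde\Omega(T)$ and we are done. Assume from now on that $\Gamma\tau\le T/16$.

**Accumulating arms.** For the second environment, set
$$m=\big\lfloor\min\{\Gamma-1,\lambda^{d/2}\}^{1/d}\big\rfloor,\qquad\sigma=(m^d\lambda)^{-1/(d+2)}.$$
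Then $\sigma^{-d}=\Theta(K)$ and $\sigma\le1/4$. Since $m^2\le\lambda$ and $\sigma^{-d}\le K\le\lambda$, we also have
$$m^2\le\sigma^{-2},\qquad m^d=\sigma^{-2}\sigma^{-d}/\lambda\le\sigma^{-2}.\tag{10}$$
Divide $[0,1/2]^d$ into $m^d$ equal cubes, called tiles. For each tile $Q$ in turn, use the mean function $1-\mathrm{dist}(x,Q)$ for $2\tau$ rounds. This sweep takes at most $T/8$ rounds. Let $\mathcal B$ be the set of arms in $[0,3/4]^d$ that are active when it ends. We claim that
$$|\mathcal B|=\Omega(K/L^2).\tag{11}$$

The claim is immediate if $|\mathcal B|>(4\sigma)^{-d}/2$. Otherwise, the balls of radius $\sigma$ around $\mathcal B$ cover at most half the volume of $[0,1/2]^d$. At least half the tiles $Q$ then contain a point $x$ at distance more than $\sigma$ from every arm activated during the sweep.

Fix such a tile and one of the last $\lambda$ rounds of its epoch. The point $x$ is optimal, and some active arm $a$ covers it. This arm has $\Delta_t(a)\le\xi_t(a)$ and $\xi_t(a)>\sigma$. Without noise, the estimation errors are at most $0.01\xi_t$, so (4) sharpens to
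$$\Delta_t(I_t)+1.99\,\xi_t(a)\le\Delta_t(a)+2.01\,\xi_t(I_t).$$
It follows that $\xi_t(I_t)\ge(\mathrm{dist}(I_t,Q)+\sigma)/3$. By (8), arms outside $[0,3/4]^d$ receive at most half of these $\lambda$ pulls. Applying (3) to the other arms yields
$$\frac\lambda2\le40L\sum_{a\in\mathcal B}\big(\mathrm{dist}(a,Q)+\sigma\big)^{-2}.\tag{12}$$

For a fixed arm $a$, only $O((i+1)^{d-1})$ tiles lie at a distance in $[\frac i{2m},\frac{i+1}{2m})$. Using (10),
$$\sum_Q\big(\mathrm{dist}(a,Q)+\sigma\big)^{-2}=O\Big(\sigma^{-2}+m^2\sum_{i=1}^{2m}i^{d-3}\Big)=O(\sigma^{-2}+m^2L+m^d)=O(L\sigma^{-2}).$$
Summing (12) over at least $m^d/2$ tiles gives $|\mathcal B|=\Omega(m^d\lambda\sigma^2/L^2)=\Omega(\sigma^{-d}/L^2)$, which proves (11).

**The cost of old arms.** After the sweep, use one final epoch with mean function
$$1-\varepsilon(1-x_1),\qquad\varepsilon=\sqrt{\bar K/\lambda}\le1.$$
The environment has $m^d+1\le\Gamma$ epochs. Every gap is now at most $\varepsilon$, and the arms of $\mathcal B$ have gap at least $\varepsilon/4$.

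Cut this epoch into $\Omega(T/\tau)$ periods of length $2\tau$. In the last $\lambda$ rounds of a period, some arm is pulled at least $\lambda/\bar K\ge2$ times. The round $t$ of its last pull is mature, and $n_t(I_t)\ge1/(8\varepsilon^2)$ by (W2). By (4), every $a\in\mathcal B$ satisfies
$$\xi_t(a)\le\varepsilon+3\sqrt{8u_t}\,\varepsilon\le10\sqrt{u_t}\,\varepsilon,$$
that is, $n_t(a)\ge1/(100\varepsilon^2)$. By (W3), each such arm was pulled at least $1/(200\varepsilon^2)$ times in this period.

By (11), the period costs at least $|\mathcal B|/(800\varepsilon)=\Omega(\lambda\varepsilon/L^3)$. Hence
$$\mathrm{DR}(T)=\Omega(T\varepsilon/L^4)=\tilde\Omega\big(T\sqrt{K/\lambda}\big).$$
The larger of this bound and (9) is $\tilde\Omega(R)$. □

### 5.3 Proof of Theorem 4.2

At most $T$ visits to cubes are started in Step 2. Given the history at the start of a level-$j$ visit, consider the event that the visit is completed and its recorded average differs from the average of the corresponding means by more than $h_j$. By the martingale form of Hoeffding's inequality [8], this event has probability at most $2e^{-2L}$. With probability at least $1-\delta$ it never occurs, which we now assume.

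Fix $\mathcal I,k,f$, write $f^*=\max f$, and choose nested cubes $Q_0^*\supset Q_1^*\supset\cdots$ containing a maximizer of $f$. Say that level $j$ is *settled from $t_j$* if, at the start of every round $t\ge t_j$ in $\mathcal I$,

- the cube $Q_j^*$ is active, and
- $f\ge f^*-20h_j$ on every active level-$j$ cube.

Level 0 is settled from the first round $t_0$ of $\mathcal I$, whatever the state of the algorithm.

Suppose level $j<k$ is settled from $t_j$. From then on, a level-$j$ pass can visit only $N_f(j)$ cubes, so it ends within $N_f(j)L4^j+1$ turns. This also applies to the pass in progress at $t_j$, because inactive cubes are skipped. Let $t_{j+1}$ be the round after the second level-$j$ pass that ends at or after $t_j$, or the round after $\mathcal I$ if that comes first. Turns of level $j$ are at most $2h_j/\rho$ rounds apart, so
$$t_{j+1}-t_j\le\frac{8LN_f(j)}{\rho h_j}.\tag{13}$$

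From $t_{j+1}$ until the end of $\mathcal I$, the set $S_j$ comes from a pass that began after $t_j$. Such a pass records $Q_j^*$, and each recorded average is within $2h_j$ of the value of $f$ at the cube's center. The average of $Q_j^*$ is therefore at least $f^*-2.5h_j$, and no average exceeds $f^*+2h_j$. Hence $Q_j^*\in S_j$. On every cube of $S_j$,
$$f\ge f^*-(2.5+5+2+0.5)h_j=f^*-20h_{j+1}.$$
So level $j+1$ is settled from $t_{j+1}$.

While levels $0,\dots,j$ are settled, a turn of level $i<j$ pulls a point with $f$-gap at most $20h_i$. Every other turn pulls inside an active level-$j$ cube, with $f$-gap at most $20h_j$. Level $i$ has at most $|\mathcal I|\rho/h_i+1$ turns in $\mathcal I$, and true gaps exceed $f$-gaps by at most $2h_k$. Therefore
$$\mathrm{DR}(\mathcal I)\le22h_k|\mathcal I|+\sum_{j<k}20h_j(t_{j+1}-t_j)+\sum_{i<k}20(\rho|\mathcal I|+h_i).$$
Substituting (13) proves (1). □

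### 5.4 Proof of Theorem 4.3

We place a change where the learner rarely looks, following the change-of-measure arguments of [5, 7]. Let $\eta=20h_j$ and $C=16\cdot641^d$. Since $C\le N_f(j)\le h_j^{-d}$, we have $4\eta\le1/4$.

From the centers of the cubes counted by $N_f(j)$, greedily choose $M\ge N_f(j)/641^d\ge16$ points $z_1,\dots,z_M$ that are more than $16\eta$ apart. The balls $B_i$ of radius $8\eta$ around them are disjoint. Define
$$f_1(x)=f(x)+\big(2\eta-\|x-z_1\|/2\big)_+,\qquad f_i(x)=f_1(x)+\big(4\eta-\|x-z_i\|/2\big)_+\quad(i\ge2).$$
These functions are 1-Lipschitz, take values in $[1/4,3/4]$, and lie within $80h_j$ of $f$. Since $f(z_i)\ge\max f-\eta$, every arm outside $B_i$ has gap at least $\eta$ under $f_i$, for each $i\ge1$. We use Bernoulli rewards.

In the stationary environment $f_1$, one of $\lfloor T/\ell\rfloor$ disjoint intervals of length $\ell$ has expected regret at most $2\rho\ell$. Call it $\mathcal I$. For at least half the indices $i\ge2$, the expected number of pulls in $B_i$ during $\mathcal I$ is at most $4\rho\ell/(\eta(M-1))$.

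Let $E_i$ be the event that $B_i$ receives more than $\ell/2$ pulls during $\mathcal I$. These events are disjoint, so at most three have probability above $1/4$. We can therefore fix $i\ge2$ satisfying the bound on pulls and $\Pr[E_i]\le1/4$.

Now switch from $f_1$ to $f_i$ at the start of $\mathcal I$. By the chain rule, the Kullback–Leibler divergence of the stationary history from the switched history, up to the end of $\mathcal I$, is at most
$$\frac{16}3(4\eta)^2\cdot\frac{4\rho\ell}{\eta(M-1)}=O\Big(\frac{\rho\ell h_j}{N_f(j)}\Big).$$
This is at most $1/8$ if $c$ is small enough. Pinsker's inequality then gives $\Pr[E_i]\le1/2$ in the switched environment, so $\mathbb E[\mathrm{DR}(\mathcal I)]\ge\eta\ell/4=5h_j\ell$. □

## 6 APPLICATION: A DRIFTING THRESHOLD

Lu et al. use AD²ME to tune the truncation threshold of a candidate generator. For $d=1$, the sweep in Section 5.2 describes a range of good thresholds that drifts once from 0 to $1/2$, changing the reward function by less than $1/2$ in total. Ordinary drift is thus enough to overfill the active set. Our bounds are asymptotic and do not dispute the measurements reported in [12].

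An existing deployment can be repaired by using the radius $\max\{\xi_t(a),\sigma\}$ in the covering test, with $\sigma=\lambda^{-1/3}$. Active arms are then more than $\sigma$ apart, so there are $O(1/\sigma)$ of them. Inequality (4) is unchanged, and (5) gains an additive $\sigma$. The proof of (7) gives expected regret $\tilde O(\Gamma\lambda+T\lambda^{-1/3})$, which is $\tilde O(\Gamma^{1/4}T^{3/4})$ under the published tuning. This repair limits the resolution to that of the static grid. AD²AS attains the better rates of Remark 4.2.

## 7 CONCLUSION AND FUTURE WORK

We determined how many arms AD²ME can accumulate and what they cost. The resulting regret is polynomially larger than the published bound, and it becomes nearly linear in two or more dimensions after relatively few changes. Letting coarse scales deactivate fine ones removes the dependence on history and gives an optimal worst-case trade-off between stationary regret and recovery.

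Our analysis of AD²ME covers the hard-drop and soft-drop weights. Polynomially decaying weights violate (W3), and their effect on the active set is open. It also remains to measure the accumulation of arms on production traffic.

## REFERENCES

[1] F. Akhtar, M. Roy, and S. Gujar. 2026. Adaptive continuum-armed bandits under Hölder gap drift. arXiv:2612.11488.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. 2002. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32, 1.

[3] P. Auer, P. Gajane, and R. Ortner. 2019. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In *COLT*.

[4] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. 2011. X-armed bandits. *JMLR* 12.

[5] A. Daniely, A. Gonen, and S. Shalev-Shwartz. 2015. Strongly adaptive online learning. In *ICML*.

[6] Y. Feng, Z. Huang, and T. Wang. 2022. Lipschitz bandits with batched feedback. In *NeurIPS*.

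[7] A. Garivier and E. Moulines. 2011. On upper-confidence bound policies for switching bandit problems. In *ALT*.

[8] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 301.

[9] Y. Kang, C.-J. Hsieh, and T. Lee. 2024. Online continuous hyperparameter optimization for generalized linear contextual bandits. *TMLR*.

[10] R. Kleinberg. 2004. Nearly tight bounds for the continuum-armed bandit problem. In *NIPS*.

[11] R. Kleinberg, A. Slivkins, and E. Upfal. 2008. Multi-armed bandits in metric spaces. In *STOC*.

[12] S. Lu, Y.-H. Zhou, J.-C. Shi, W. Zhu, Q. Yu, Q.-G. Chen, Q. Da, and L. Zhang. 2022. Non-stationary continuum-armed bandits for online hyperparameter optimization. In *WSDM*.

[13] A. G. Manegueu, A. Carpentier, and Y. Yu. 2021. Generalized non-stationary bandits. arXiv preprint.

[14] G. Mendelson and E. Tadmor. 2025. Fooling algorithms in non-stationary bandits using belief inertia. arXiv:2511.05620.

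[15] N. Nguyen, S. Gaucher, and C. Vernade. 2025. Non-stationary Lipschitz bandits. In *NeurIPS*. arXiv:2505.18871.

[16] C. Podimata and A. Slivkins. 2020. Adaptive discretization against an adversary: Lipschitz bandits, dynamic pricing, and auction tuning. arXiv:2006.12367.

## A PROOF OF LEMMA 1

We use the peeling argument of [7]. Round 1 is never noisy. Fix $t\ge2$ and $k\le t$, and let $a$ be the $k$-th activated arm. Write $n=n_t(a)$, and let $Z$ be the sum in the definition of a noisy round. If the arm does not exist, set $n=Z=0$.

The indicator $\mathbb 1[I_s=a]$ is determined before $r_s$ is drawn, and $w_t(s)^2\le w_t(s)$. Hoeffding's lemma therefore gives $\mathbb E[\exp(\theta Z-\theta^2n/8)]\le1$ for every real $\theta$. Taking $\theta=\pm4y/v$ shows that, for all $y,v>0$,
$$\Pr[|Z|\ge y,\ n\le v]\le2e^{-2y^2/v}.$$

If $n\le0.98$, then $|Z|\le n\le0.99\sqrt{u_tn}$, so this arm does not make the round noisy. The range $0.98<n\le t$ is covered by $O(\log t)$ intervals of the form $(v/1.1,v]$. For each of them,
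$$\Pr\big[|Z|>0.99\sqrt{u_tn},\ n\in(v/1.1,v]\big]\le2\exp(-2\cdot0.98\,u_t/1.1)\le2t^{-2.6}.$$
A union bound over these intervals and over $k\le t$ shows that round $t$ is noisy with probability $O(t^{-1.6}\log t)$. This is summable over $t$. □
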